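# Target-Dependent Priors: A Continuum in the Bayesian Stability Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning rule is Bayesian stable if its posterior is close to a prior. Moran, Schefler and Shafer organized such definitions into two families: a fixed prior corresponds to pure differential privacy, and a prior that depends on the population corresponds to approximate differential privacy. A realizable population has two parts, a marginal distribution and a target concept. We ask what is learnable when the prior may depend on only one of them. Dependence on the marginal gives back approximate privacy. Dependence on the target gives a continuum of new notions, strictly between pure and approximate privacy: no two orders of the Rényi divergence are equivalent. In fact, every initial segment of $[1,\infty]$ is the set of attainable orders for some class of Littlestone dimension at most 3, and the constant 3 is optimal. Target-dependent priors also yield a new characterization of pure private learnability.

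## 1 Introduction

Many definitions of stability that look different turn out to make the same classes learnable. Moran, Schefler and Shafer [MSS23] gave a framework for this phenomenon. Call a learning rule $A$ stable if its posterior $A(S)$ is usually close to a prior $\mathcal P$. What matters most in their taxonomy is what the prior is allowed to know:

- **Distribution-independent (DI) stability.** One prior serves all populations. For the Rényi divergence of any order $\alpha\in[1,\infty]$, the classes with a stable PAC learner are those learnable under pure differential privacy (DP).
- **Distribution-dependent (DD) stability.** Each population has its own prior. For the KL divergence, the classes with a stable PAC learner are those learnable under approximate DP, that is, those of finite Littlestone dimension.

In PAC learning a population is a pair $(\mu,h)$. Instances are drawn from the *marginal* $\mu$ and labeled by the *target* $h$. So there are two more places to put the quantifier over the prior:

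- **Marginal-dependent (MD) stability:** $\ \forall\mu\ \ \exists\,\mathcal P_\mu\ \ \forall h$, the posterior is close to $\mathcal P_\mu$.
- **Target-dependent (TD) stability:** $\ \forall h\ \ \exists\,\mathcal P_h\ \ \forall\mu$, the posterior is close to $\mathcal P_h$.

In all four cases the learner sees only the sample. This paper answers the following question.

> *What can be learned stably when the prior knows only one half of the population?*

Target dependence has a natural meaning. A learner is supposed to reveal the concept, for example which symptoms indicate a disease. It need not reveal who the patients were, or which community they came from. TD stability says that someone who already knows the concept learns little more from the output.

### 1.1 Our Contribution

Write $\mathsf{DI}_\alpha,\mathsf{TD}_\alpha,\mathsf{MD}_\alpha,\mathsf{DD}_\alpha$ for the families of classes that have a PAC learner with the corresponding type of stability, measured by the Rényi divergence of order $\alpha$ (Definition 3.3). Order $1$ is the KL divergence.

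Given the known equivalences, one might expect each new type to coincide with one of the two old ones. This is true for the marginal.

**Theorem (Informal Version of Theorem 2.4).** *For every order, MD stability and DD stability are both equivalent to finite Littlestone dimension.*

Our main result is that for the target, the equivalences fail as badly as monotonicity in $\alpha$ allows.

**Theorem (Informal Version of Theorem 2.1).** *For every initial segment $I$ of $[1,\infty]$, some class of Littlestone dimension at most $3$ belongs to $\mathsf{TD}_\alpha$ exactly for $\alpha\in I$.*

For example, some class can be learned with logarithmic divergence of order $2$, but with no finite bound on the divergence of order $2.01$. Dimension $3$ is the first at which this can happen, since every class of Littlestone dimension $2$ is in $\mathsf{TD}_\infty$ (Theorem 2.2). Some of those classes are not pure DP learnable. Hence, for all $1<\alpha<\alpha'<\infty$,

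$$\text{Pure DP}\ \subsetneq\ \mathsf{TD}_\infty\ \subsetneq\ \mathsf{TD}_{\alpha'}\ \subsetneq\ \mathsf{TD}_{\alpha}\ \subsetneq\ \mathsf{TD}_1\ \subsetneq\ \text{Approximate DP}.$$

**Table 1.** The four types of Bayesian stability.

| The prior depends on | Learnable classes | Rényi orders | Reference |
|---|---|---|---|
| nothing | pure DP | all equivalent | [MSS23] |
| the target | strictly in between | **pairwise inequivalent** | Theorems 2.1, 2.2 |
| the marginal | approximate DP | all equivalent | Theorem 2.4 |
| both | approximate DP | all equivalent | [MSS23] for KL; Theorem 2.4 |

Our last result identifies a general obstacle to TD stability. Suppose that each instance has two features, and the label depends on an unknown one of them. Then knowing the target does not help the prior at all.

**Theorem (Informal Version of Theorem 2.3).** *The two-feature version of a class $\mathcal H$ has a TD-stable learner if and only if $\mathcal H$ is pure DP learnable.*

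As a consequence, none of the families $\mathsf{TD}_\alpha$ is closed under taking the union of two classes.

### 1.2 Related Works

The closest work is [MSS23], whose definition of Rényi stability we use with the quantifiers reordered. Their DI equivalences build on [AMSY23], and the DD equivalences they collect include those of [ABLMM22, LM20]. Feldman and Xiao [FX15] separated pure from approximate DP using lines in a finite plane. Recent work such as [MY26, ST26] studies the sample complexity of private learning within the Littlestone classes. To our knowledge, learnability with MD or TD priors has not been studied, and no separation between Rényi orders at the level of PAC learnability was known.

Distribution-dependent priors are a standard PAC-Bayes tool [Cat07, LLS13], and generalization bounds based on the Rényi divergence appear in [BGLR16, EGI21]. Bassily et al. [BMNSY18] used covers to bound the information revealed by a *learner* that knows the marginal. Nachum and Yehudayoff [NY19] bounded the information revealed for an average target. Our proof of Theorem 2.4 is a short combination of the covering idea with list replicability [CMY23].

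We borrow several other ideas. Priors that label a sparse random set by $1$ come from private learners for point functions [BKN10, BNS13]. Mixing priors over sample sizes and conditioning on consistency is from [MSS23]. Splitting into cases according to whether the positive examples determine the target follows the learner for lines in [FX15]. Ramsey-type theorems were used for stability lower bounds in [ABLMM22, LM20], although for thresholds and in a different way. The hard populations in Theorem 2.3 resemble the "agree" problem of communication complexity [BBKW14].

## 2 Technical Overview

Here we state the results in full and explain the proof ideas. Definitions are in Section 3 and complete proofs are in the appendices. A rule is *logarithmically stable* if it is interpolating and its divergence from the prior is $O(\log m)$ with probability $1$. Such a rule is automatically a PAC learner.

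### 2.1 Separations between TD Notions of Stability

A set $I\subseteq[1,\infty]$ is an *initial segment* if $\alpha'\in I$ and $1\le\alpha\le\alpha'$ imply $\alpha\in I$. The Rényi divergence is non-decreasing in its order, so $\{\alpha:\mathcal H\in\mathsf{TD}_\alpha\}$ is always an initial segment. There is no other restriction.

**Theorem 2.1 (Target-Dependent Hierarchy).** *Let $I$ be an initial segment of $[1,\infty]$, possibly empty. There is a class $\mathcal H$ over a countable domain, with $\mathsf{LD}(\mathcal H)\le3$, such that:*

1. *For $\alpha\in I$, the class $\mathcal H$ has a logarithmically TD $\mathsf R_\alpha$-stable learner.*
2. *For $\alpha\notin I$, no PAC learner for $\mathcal H$ is TD $\mathsf R_\alpha$-stable.*

The proof of Item 2 rules out any finite divergence bound at any single sample size, for expected loss $1/64$ and confidence parameter $1/8$. It applies to improper and randomized learners.

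#### 2.1.1 Proof Idea for Theorem 2.1

Instances are lines in $\mathbb F_q^n$, where $q$ is a power of a prime $p$. A target is described by a *needle*, which is a progression of $p$ points that vary in at most an $\eta$ fraction of the coordinates. A line is labeled $1$ if it meets the needle. The only difficult samples reveal one point $s$ of the needle, but not the coordinates in which the needle varies.

**Upper bound.** The learner can fit such a sample while revealing essentially one coordinate $s_j$, for a random $j$. With probability at least $1-\eta$, the prior already knows $s_j$. Otherwise $s_j$ is one of $p$ possible values. Different orders charge differently for this rare surprise. For $\alpha>1$ the cost is bounded when $\eta=O(p^{-(1-1/\alpha)})$.

**Lower bound.** A fixed hypothesis is accurate for very few points $s$, so an accurate output must reveal a lot about some coordinate of $s$. For each $s$ we find a set $B(s)$ of at most $\eta n$ coordinates that contains the revealed one with probability $\Omega(\eta)$.

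We would now like to take a needle through $s$ that varies in $B(s)$. The difficulty is that $B(s)$ depends on $s$, so this choice of target could itself disclose $s$ to the prior. We use the density Hales–Jewett theorem to find a needle whose $p$ points all have the same set $B$. The prior of that needle must cover $p$ disjoint events, each of posterior probability $\Omega(\eta)$. This matches the upper bound.

### 2.2 TD Stability and Pure Differential Privacy

**Theorem 2.2 (Littlestone Dimension Two).** *Every class with $\mathsf{LD}(\mathcal H)\le2$ has a logarithmically TD $\mathsf R_\infty$-stable learner. In particular, $\mathsf{TD}_\infty$ contains a class that is not pure DP learnable.*

For a class $\mathcal H$ over $\mathcal X$, let $\mathcal H^{(2)}$ be the class over $\mathcal X\times\mathcal X$ consisting of all functions $(x_1,x_2)\mapsto h(x_i)$, with $h\in\mathcal H$ and $i\in\{1,2\}$.

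**Theorem 2.3 (Two Features).** *For every class $\mathcal H$ and every $\alpha\in[1,\infty]$, we have $\mathcal H^{(2)}\in\mathsf{TD}_\alpha$ if and only if $\mathcal H$ is pure DP learnable. In particular, there are two classes in $\mathsf{TD}_\infty$ whose union is not in $\mathsf{TD}_1$.*

#### 2.2.1 Proof Idea for Theorems 2.2 and 2.3

In dimension two, a single fixed prior handles all samples that do not determine the target. On the remaining samples the learner outputs the target.

For Theorem 2.3, consider a population in which either feature predicts the label perfectly. The posterior must be close to the priors of both possible targets. If these targets are chosen independently, what their priors have in common cannot be adapted to either of them. Hardness for fixed priors then applies.

### 2.3 Equivalences between MD and DD Notions of Stability

**Theorem 2.4 (Marginal-Dependent Equivalences).** *For every class $\mathcal H$ and every $\alpha\in[1,\infty]$,*
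$$\mathcal H\in\mathsf{MD}_\alpha\iff\mathcal H\in\mathsf{DD}_\alpha\iff\mathsf{LD}(\mathcal H)<\infty .$$

#### 2.3.1 Proof Idea for Theorem 2.4

Given $\mu$, a sample of size $m$ can effectively distinguish only polynomially many targets. Averaging their DD priors adds $O(\log m)$ to the divergence.

## 3 Preliminaries

### 3.1 Divergences

Logarithms are natural. For $\mathcal Q\ll\mathcal P$ with density $r=d\mathcal Q/d\mathcal P$, the Rényi divergence of order $\alpha\in(1,\infty)$ is
$$\mathsf R_\alpha(\mathcal Q\|\mathcal P)=\tfrac1{\alpha-1}\log\mathbb E_{\mathcal Q}\,r^{\alpha-1}.$$
Also $\mathsf R_1=\mathsf{KL}=\mathbb E_{\mathcal Q}\log r$ and $\mathsf R_\infty=\log\operatorname{ess\,sup}r$. All of these are infinite if $\mathcal Q\not\ll\mathcal P$.

The divergence is non-decreasing in $\alpha$ and satisfies the data processing inequality [vEH14]. If $\mathcal P\ge c\,\mathcal P'$, then $\mathsf R_\alpha(\mathcal Q\|\mathcal P)\le\mathsf R_\alpha(\mathcal Q\|\mathcal P')+\log(1/c)$.

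For $u\in[0,1]$ define
$$\psi_1(u)=\frac1{\log(1/u)},\qquad\psi_\alpha(u)=u^{1-1/\alpha}\quad(1<\alpha\le\infty).$$
Each $\psi_\alpha$ is increasing and tends to $\psi_\alpha(0)=0$ as $u\to0$.

**Lemma 3.1 (Change of Measure).** *If $\mathsf R_\alpha(\mathcal Q\|\mathcal P)\le c$, then $\mathcal Q(E)\le e^c\,\psi_\alpha(\mathcal P(E))$ for every event $E$.*

*Proof.* For $\alpha>1$, Hölder's inequality gives $\mathcal Q(E)\le(e^c\mathcal P(E))^{1-1/\alpha}$. For $\alpha=1$, data processing gives $\mathcal Q(E)\log(1/\mathcal P(E))\le c+\log2\le e^c$. ∎

### 3.2 Learning Theory

The domain $\mathcal X$ is countable and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is nonempty. A *population* $\mathcal D=(\mu,h)$ is the law of $(x,h(x))$ for $x\sim\mu$, where $h\in\mathcal H$. We write $\mathsf L_{\mathcal D}$ and $\mathsf L_S$ for the population and empirical 0–1 losses, extended to distributions over hypotheses by averaging. We write $\mathsf{LD}(\mathcal H)$ for the Littlestone dimension, which equals the optimal mistake bound of a deterministic online learner [Lit88].

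A *learning rule* $A$ maps samples to distributions over $\{0,1\}^{\mathcal X}$. It *PAC learns* $\mathcal H$ if $\mathbb E_{S\sim\mathcal D^m}\mathsf L_{\mathcal D}(A(S))\le\varepsilon(m)$ for all populations, where $\varepsilon(m)\to0$. It is *interpolating* if $\mathsf L_S(A(S))=0$ for all realizable $S$. We define our rules only on realizable samples. For a prior $\mathcal P$, let $\mathcal P|S$ denote $\mathcal P$ conditioned on the set $\mathrm{cons}(S)$ of hypotheses consistent with $S$.

A class is *pure DP learnable* if it has a $(1,0)$-differentially private PAC learner.

**Theorem 3.2 (Known Results).**

(a) *(PAC-Bayes; [McA99], [SB14, Theorem 31.1].) Fix $\mathcal D$ and $\mathcal P$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $\mathcal Q$ satisfies*
$$\mathsf L_{\mathcal D}(\mathcal Q)\le\mathsf L_S(\mathcal Q)+\sqrt{\frac{\mathsf{KL}(\mathcal Q\|\mathcal P)+\log(m/\delta)}{2(m-1)}}.$$

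(b) *[AMSY23] If $\mathcal H$ is pure DP learnable, there are priors $\mathcal P_m$ with $\mathcal P_m(\mathrm{cons}(S))\ge1/\mathrm{poly}(m)$ for all realizable $S$ of size $m$. Otherwise, for every $k$, there is a finitely supported distribution over realizable samples of size $k$ under which each fixed hypothesis is consistent with probability at most $2^{1-k}$.*

(c) *([LM20]; see [MSS23, Appendix C].) If $\mathcal H\in\mathsf{DD}_1$, then $\mathsf{LD}(\mathcal H)<\infty$.*

(d) *[BLM20, CMY23] If $\mathsf{LD}(\mathcal H)<\infty$, there is an integer $r$ with the following property. For all $\varepsilon,\delta>0$ there are a rule and a sample size such that, for every population, some list of $r$ hypotheses of loss at most $\varepsilon$ contains the output with probability at least $1-\delta$.*

(e) *[Hau95] A class of VC dimension $v$ contains an $\varepsilon$-cover in $L_1(\mu)$ of size at most $e(v+1)(2e/\varepsilon)^v$, for every $\mu$.*

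(f) *[FX15] The sample complexity of pure DP learning of lines in $\mathbb F_p^2$ is unbounded as the prime $p$ grows.*

In the second case of (b), the result of [AMSY23] is that the fractional clique number equals $2^k$. The stated form follows by truncating a fractional clique to finite support and normalizing.

### 3.3 Definitions of Stability

**Definition 3.3.** A rule $A$ is *DD $\mathsf R_\alpha$-stable* if there are a divergence bound $f(m)=o(m)$, a confidence parameter $\beta(m)=o(1)$, and priors $\mathcal P_{\mu,h}$ such that for all populations $(\mu,h)$ and all $m$,
$$\Pr_{S\sim(\mu,h)^m}\big[\mathsf R_\alpha(A(S)\|\mathcal P_{\mu,h})\le f(m)\big]\ge1-\beta(m).$$
It is *TD*, *MD* or *DI* stable if the prior can be chosen to depend only on $h$, only on $\mu$, or on neither, respectively. It is *logarithmically* stable if it is also interpolating, $f(m)=O(\log m)$ and $\beta\equiv0$.

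The prior is fixed before the sample is drawn. So Theorem 3.2(a), with $\delta=1/m$, shows that a logarithmically stable rule is a PAC learner with $\varepsilon(m)=O(\sqrt{\log m/m})$.

## A Proof of Theorem 2.1 (TD Hierarchy)

### A.1 The Needle Classes

Let $\boldsymbol\eta=(\eta_p)$ be a sequence in $(0,1/8]$ indexed by the primes. The domain $\mathcal X$ is a disjoint union of finite *components*, one for each prime $p$, even $n\ge2$, and power $q$ of $p$. The points of this component are the lines
$$s+\mathbb F_q\,v(t)\subseteq\mathbb F_q^n,\qquad s\in\mathbb F_q^n,\quad t\in\mathbb F_q^*,\quad v(t)=(1,t,\dots,t^{n-1}).$$

A *needle* of the component is a set $\ell=a+\mathbb F_p\,d\subseteq\mathbb F_q^n$ whose *direction* $d$ has at most $\eta_pn$ nonzero coordinates. We allow $d=0$, so single points are needles. The scalars range over the prime field, so every other needle has exactly $p$ points. Two distinct needles share at most one point.

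Set $h_\ell(x)=1$ if the line $x$ belongs to the component of $\ell$ and meets $\ell$, and $h_\ell(x)=0$ otherwise. Let $\mathcal H_{\boldsymbol\eta}$ consist of all the functions $h_\ell$.

**Theorem A.1.** *We have $\mathsf{LD}(\mathcal H_{\boldsymbol\eta})\le3$. For each $\alpha\in[1,\infty]$, the following are equivalent:*

1. *$\eta_p=O(\psi_\alpha(1/p))$ as $p\to\infty$.*
2. *$\mathcal H_{\boldsymbol\eta}$ has a logarithmically TD $\mathsf R_\alpha$-stable learner.*
3. *$\mathcal H_{\boldsymbol\eta}\in\mathsf{TD}_\alpha$.*

*Proof of Theorem 2.1 from Theorem A.1.* Choose the sequence as follows.

- For $I=\emptyset$, take $\eta_p=1/8$.
- For $I=[1,a]$ with $a\in[1,\infty]$, take $\eta_p=\min\{1/8,\ \psi_a(1/p)\}$.
- For $I=[1,a)$ with $a\in(1,\infty]$, take $\eta_p=\min\{1/8,\ \psi_a(1/p)\log p\}$.

If $\alpha<\alpha'$, the ratio $\psi_\alpha(1/p)/\psi_{\alpha'}(1/p)$ grows at least as fast as a positive power of $p$. So in each case Item 1 holds exactly for $\alpha\in I$. ∎

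The implication $2\Rightarrow3$ was noted in Section 3.3. We prove the remaining claims in turn.

### A.2 Structure of Realizable Samples

**Lemma A.2.** *Let $x\ne x'$ be lines, each of which meets both of the needles $\ell,\ell'$. Let $d,d'$ be the directions of these needles.*

1. *If $x,x'$ are parallel, then $\mathbb F_pd=\mathbb F_pd'$.*
2. *If $x,x'$ are not parallel and $\ell\ne\ell'$, then $\ell\cap\ell'$ is a single point, which lies on both $x$ and $x'$.*

*Proof.* Let $v(t),v(t')$ be the directions of $x,x'$. Every vector in $\mathbb F_pd+\mathbb F_pd'$ has at most $n/4$ nonzero coordinates.

If $t=t'$, then $x'=x+\tau d=x+\tau'd'$ for some nonzero $\tau,\tau'\in\mathbb F_p$. So $\tau d-\tau'd'$ is a multiple of $v(t)$. All coordinates of $v(t)$ are nonzero, so this multiple is zero.

Suppose $t\ne t'$. Let $x$ meet $\ell,\ell'$ at $a,a'$, and let $x'$ meet them at $b,b'$. Write $a-a'=c\,v(t)$ and $b-b'=c'v(t')$. Then
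$$c\,v(t)-c'v(t')=(a-b)-(a'-b')\in\mathbb F_pd+\mathbb F_pd'.$$
On any two consecutive coordinates, $v(t)$ and $v(t')$ are linearly independent. So every nontrivial combination of them has at least $n/2$ nonzero coordinates. Hence $c=c'=0$, and $a,b\in\ell\cap\ell'$. Distinct needles share at most one point, so $a=b$. ∎

Let $S$ be a realizable sample, and let $Y$ be the set of lines it labels $1$. There are four types of samples.

- **Type 1:** $|Y|\le1$.
- **Type 2:** $|Y|\ge2$, and the lines of $Y$ are parallel. By Lemma A.2, all consistent needles have the same group $\mathbb F_pd$. The set $Y$ lies in one orbit $\{x+\tau d:\tau\in\mathbb F_p\}$, and every consistent needle meets all lines of this orbit.
- **Type 3:** $Y$ contains two non-parallel lines, and exactly one needle is consistent.
- **Type 4:** $Y$ contains non-parallel lines $x,x'$, and several needles are consistent. By Lemma A.2, $x$ and $x'$ meet at a point $s$, and any two consistent needles intersect exactly in $s$. Every line of $Y$ is non-parallel to $x$ or to $x'$, so it also contains $s$. We call $s$ the *center* of $S$.

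**Lemma A.3.** $\mathsf{LD}(\mathcal H_{\boldsymbol\eta})\le3$.

*Proof.* Consider the online learner that predicts $1$ exactly when all concepts consistent with the examples on which it has erred predict $1$. It errs only on positive examples.

Suppose its first three mistakes are on the lines $x_1,x_2,x_3$, which are necessarily distinct. If they form a sample of Type 2, then so do $x_1,x_2$, with the same orbit. If they form a sample of Type 4, then so do $x_1,x_2$, with the same center. In both cases every needle that meets $x_1$ and $x_2$ also meets $x_3$, so $x_3$ was not a mistake. Hence the sample is of Type 3. It determines the target, and there is no fourth mistake. ∎

### A.3 Small $\eta_p$ $\Longrightarrow$ TD Stability

For a partition $\Pi$ of $\mathcal X$, define a prior $\mathcal U_\Pi$ as follows. Choose $k\ge1$ with probability $\frac1{k(k+1)}$. Then label each block independently, by $1$ with probability $\frac1{k+1}$ and by $0$ otherwise.

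Suppose $S$ has size $m$, and its positive points, if any, lie in one block that contains no negative point. Considering only $k=m$ gives
$$\mathcal U_\Pi(\mathrm{cons}(S))\ge\frac1{m(m+1)^2}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{\Lambda_m},\qquad\Lambda_m:=e(m+1)^3.\tag{1}$$
In that case $\mathcal U_\Pi|S\le\Lambda_m\,\mathcal U_\Pi$.

We use three kinds of priors. In the last two, everything outside the relevant component forms one extra block.

- $\mathcal U_*$ uses the partition into singletons.
- $\mathcal U_d$ partitions the lines into orbits under translation by $\mathbb F_pd$.
- $\mathcal U_{j,u}$, for $j\in[n]$ and $u\in\mathbb F_q$, partitions the lines by their intersection with the hyperplane $\{s:s_j=u\}$. Each line meets this hyperplane exactly once.

**The learner.** On samples of Types 1, 2 and 3, let $A(S)$ be $\mathcal U_*|S$, $\ \mathcal U_d|S$, and the point mass on the target, respectively. On a sample of Type 4 with center $s$, choose $j\in[n]$ uniformly and sample from $\mathcal U_{j,s_j}|S$.

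Inequality (1) applies to each of these conditionings. For Type 4, the relevant block consists of the lines through $s$, and the target labels all of them $1$. The rule $A$ is interpolating.

**The prior.** Given a target, fix a needle $\ell=a+\mathbb F_pd$ that represents it. Let $B$ be the support of $d$, and write $\eta=\eta_p$. Let $w$ be the average of the uniform distributions on
$$\{(j,a_j):j\in[n]\}\qquad\text{and}\qquad\{(j,s_j):j\in B,\ s\in\ell\}.$$
If $B=\emptyset$, use only the first. Define
$$\mathcal V=\sum_{j,u}w(j,u)\,\mathcal U_{j,u},\qquad\mathcal P_{h_\ell}=\tfrac14\big(\mathcal U_*+\mathcal U_d+\delta_{h_\ell}+\mathcal V\big).$$

*Proof of $1\Rightarrow2$ in Theorem A.1.* Let $S$ be a sample of size $m$ consistent with $h_\ell$. For Types 1–3 we have $A(S)\le4\Lambda_m\mathcal P_{h_\ell}$, so the divergence is at most $\log(4\Lambda_m)$.

For Type 4, the center $s$ lies in $\ell$. Put $r_j=1/(n\,w(j,s_j))$. Then $r_j\le2$ for $j\notin B$, and $r_j\le2|B|p/n\le2\eta p$ for $j\in B$.

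Both $A(S)$ and $\mathcal V$ first draw a pair $(j,u)$ and then draw a hypothesis. By (1), the density of the first joint law with respect to the second is at most $\Lambda_mr_j$. Under the first law, $j\in B$ with probability at most $\eta$. Data processing and $\mathcal P_{h_\ell}\ge\mathcal V/4$ give
$$\mathsf R_\alpha(A(S)\|\mathcal P_{h_\ell})\le\log(8\Lambda_m)+\begin{cases}\eta\log p&\alpha=1,\\[2pt]\frac1{\alpha-1}\log(1+\eta^\alpha p^{\alpha-1})&1<\alpha<\infty,\\[2pt]\log(1+\eta p)&\alpha=\infty.\end{cases}$$
If $\eta_p=O(\psi_\alpha(1/p))$, the last term is bounded uniformly over all components. ∎

### A.4 TD Stability $\Longrightarrow$ Small $\eta_p$

We use the following consequence of the density Hales–Jewett theorem. It holds because a combinatorial line over the alphabet $\mathbb F_p$ is an affine line.

**Theorem A.4 ([FK91]).** *For every prime $p$ and every $\omega>0$ there is $N$ such that every subset of $\mathbb F_p^N$ of density at least $\omega$ contains an affine line.*

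Let $A$ be a TD $\mathsf R_\alpha$-stable PAC learner for $\mathcal H_{\boldsymbol\eta}$, and write $\mathcal P_\ell$ for the prior of $h_\ell$. Fix $m$ with $\varepsilon(m)\le1/64$ and $\beta(m)\le1/8$, and put $K=e^{f(m)}$. Call a sample $S$ *tame for $\ell$* if
$$A(S)(E)\le K\,\psi_\alpha(\mathcal P_\ell(E))\quad\text{for all events }E.$$
Let $\mathcal D$ be any population with target $h_\ell$, and let $S\sim\mathcal D^m$. Lemma 3.1 and two applications of Markov's inequality give, respectively,
$$\Pr[S\text{ is tame for }\ell]\ge\tfrac78,\qquad\Pr\Big[A(S)\{g:\mathsf L_{\mathcal D}(g)\le\tfrac14\}\ge\tfrac12\Big]\ge\tfrac78.\tag{2}$$

We will show that every prime $p$ satisfies
$$\eta_p\le32K\,\psi_\alpha(1/p).\tag{3}$$
Since $K$ does not depend on $p$, this proves $3\Rightarrow1$. Fix $p$ and write $\eta=\eta_p$. We work in a single component, choosing first $n$ and then $q$ sufficiently large.

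**The hard populations.** Let $z=(1,\dots,1,0,\dots,0)$ have $n/2$ ones. For $s\in\mathbb F_q^n$, define $\mathcal D_s$ by drawing $t\in\mathbb F_q^*$ uniformly and returning one of
$$\big(s+\mathbb F_qv(t),\,1\big),\qquad\big(s+z+\mathbb F_qv(t),\,0\big)$$
with equal probability. Every point on the second line differs from $s$ in at least $n/2$ coordinates, so that line misses all needles through $s$. Thus $\mathcal D_s$ is a population with target $h_\ell$ *for every needle $\ell$ containing $s$*.

For a hypothesis $g$, let $G_g=\{s:\mathsf L_{\mathcal D_s}(g)\le1/4\}$.

**Lemma A.5.** *For every $g$, the set $G_g$ has density at most $\rho:=16n/(q-1)$ in $\mathbb F_q^n$.*

*Proof.* Let $\phi_t(s)=g(s+\mathbb F_qv(t))$ and $\phi=\mathbb E_t\phi_t$. Expand these functions in the characters $s\mapsto\chi(\langle\xi,s\rangle)$, where $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$.

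Since $\phi_t$ is invariant under translation by $\mathbb F_qv(t)$, we have $\hat\phi_t(\xi)=0$ unless $\langle\xi,v(t)\rangle=0$. For $\xi\neq0$, this polynomial equation in $t$ has fewer than $n$ solutions. By Cauchy–Schwarz and Parseval,
$$\operatorname{Var}\phi=\sum_{\xi\ne0}\big|\mathbb E_t\hat\phi_t(\xi)\big|^2\le\frac n{q-1}\,\mathbb E_t\sum_\xi|\hat\phi_t(\xi)|^2\le\frac n{q-1}.$$
Now $\mathsf L_{\mathcal D_s}(g)=\frac12(1-\phi(s)+\phi(s+z))$, so $s\in G_g$ implies $\phi(s)-\phi(s+z)\ge\frac12$. For uniform $s$, this has probability at most $4\,\mathbb E(\phi(s)-\phi(s+z))^2\le16\operatorname{Var}\phi$. ∎

The next lemma is a standard decomposition, in the spirit of the Loomis–Whitney inequality.

**Lemma A.6.** *A set $G\subseteq\mathbb F_q^n$ of density at most $\rho$ has a partition $G^1,\dots,G^n$ such that $G^j$ has density at most $\rho^{1/n}$ on every line parallel to the $j$-th axis.*

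*Proof.* Let $\rho_j(s)$ be the density of $G$ among the points that agree with $s$ in the first $j$ coordinates. For $s\in G$ these numbers are positive, $\rho_0(s)\le\rho$ and $\rho_n(s)=1$. So $\rho_j(s)\ge\rho^{-1/n}\rho_{j-1}(s)$ for some $j$. Put $s$ in $G^j$ for the first such $j$.

On a line parallel to the $j$-th axis, $\rho_{j-1}$ is constant and equals the mean of $\rho_j$. If this mean is zero, the line misses $G$. Otherwise Markov's inequality gives the claim. ∎

Apply Lemma A.6 to each $G_g$. For $B\subseteq[n]$, define the event
$$E_{s,B}=\{g:\ s\in G_g^j\text{ for some }j\in B\}.$$
It depends on finitely many values of $g$, so it is measurable. For fixed $s$, the events $E_{s,\{j\}}$ partition $\{g:\mathsf L_{\mathcal D_s}(g)\le1/4\}$.

Let $\mathbb F_q^B$ be the space of vectors supported on $B$. For each $j\in B$, a coset $C$ of $\mathbb F_q^B$ is a disjoint union of lines parallel to the $j$-th axis. So for every $g$,
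$$\Pr_{s\in C}[g\in E_{s,B}]\le\sigma:=n\rho^{1/n}.\tag{4}$$
For fixed $n$, we have $\sigma\to0$ as $q\to\infty$.

**Lemma A.7.** *If $n$ is large enough in terms of $\eta,K,\alpha$, then for every $q$ and every $s\in\mathbb F_q^n$ there is a nonempty set $B(s)\subseteq[n]$ of size at most $\eta n$ with*
$$\Pr_{S\sim\mathcal D_s^m}\big[A(S)(E_{s,B(s)})\ge\eta/16\big]\ge1/2.$$

*Proof.* We use the prior of the one-point needle $\{s\}$. Let
$$B_0=\Big\{j:\ \mathcal P_{\{s\}}(E_{s,\{j\}})>\frac2{\eta n}\Big\}.$$
The events are disjoint, so $|B_0|\le\eta n/2$. Form $B$ by adding each other coordinate to $B_0$ independently with probability $\eta/4$. By Chebyshev's inequality, $\Pr[|B|>\eta n]\le4/(\eta n)$.

Put $\kappa_j=A(S)(E_{s,\{j\}})$. By (2), with probability at least $3/4$ the sample $S$ is tame for $\{s\}$ and satisfies $\sum_j\kappa_j\ge1/2$. Fix such a sample. Then
$$\kappa_j\le\theta:=K\psi_\alpha\big(2/(\eta n)\big)\qquad\text{for all }j\notin B_0.$$
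Over the choice of $B$, the sum $A(S)(E_{s,B})=\sum_{j\in B}\kappa_j$ has mean at least $\eta/8$ and variance at most $\sum_{j\notin B_0}\kappa_j^2\le\theta$. So it is less than $\eta/16$ with probability at most $256\theta/\eta^2$.

For large $n$ we have $4/(\eta n)+256\theta/\eta^2\le1/3$. Then, with probability at least $\frac34\cdot\frac23=\frac12$ over $(S,B)$, both $|B|\le\eta n$ and $A(S)(E_{s,B})\ge\eta/16$ hold. Some fixed $B$ does at least as well. It is nonempty because $E_{s,\emptyset}=\emptyset$. ∎

Fix such an even $n$. Let $\mathcal Q_s=\mathbb E_{S\sim\mathcal D_s^m}A(S)$.

**Lemma A.8.** *If $q$ is large enough, there are a set $B$ and a needle $\ell$ with $p$ points such that $B(s)=B$ for all $s\in\ell$, and $\mathcal Q_s(E_{s',B})\le\sqrt\sigma$ for all distinct $s,s'\in\ell$.*

*Proof.* Put $\omega=2^{-n-1}$. By averaging, there are a set $B$ and a coset $C$ of $\mathbb F_q^B$ such that $W=\{s\in C:B(s)=B\}$ has density at least $2\omega$ in $C$. Take $N$ from Theorem A.4 for $p$ and $\omega$. It does not depend on $q$.

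Call a pair $(s,s')\in C^2$ *bad* if $s=s'$ or $\mathcal Q_s(E_{s',B})>\sqrt\sigma$. By (4), $\mathbb E_{s'\in C}\mathcal Q_s(E_{s',B})\le\sigma$ for every $s$. So a uniform pair is bad with probability at most $1/q+\sqrt\sigma$.

Define $\Phi:\mathbb F_p^N\to C$ by $\Phi(y)=c_0+\sum_iy_ic_i$, where $c_0\in C$ and $c_1,\dots,c_N\in\mathbb F_q^B$ are independent and uniform. For $y\ne y'$, the pair $(\Phi(y),\Phi(y'))$ is uniform in $C^2$. This has two consequences.

- The density of $\Phi^{-1}(W)$ has mean at least $2\omega$. So it is at least $\omega$ with probability at least $\omega$.
- The probability that some pair $y\ne y'$ has a bad image is at most $p^{2N}(1/q+\sqrt\sigma)$. This is less than $\omega$ for large $q$.

Hence for some $\Phi$, the set $\Phi^{-1}(W)$ has density at least $\omega$ and no pair of distinct points has a bad image. By Theorem A.4, $\Phi^{-1}(W)$ contains an affine line. Its image $\ell\subseteq W$ has $p$ distinct points and a direction supported on $B$. Since $|B|\le\eta n$, it is a needle with the required properties. ∎

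*Proof of (3).* Take $q$ large enough for Lemma A.8 and so that $32p\sqrt\sigma/\eta\le1/4$. For $s\in\ell$ define
$$O_s=\bigcup_{s'\in\ell\setminus\{s\}}E_{s',B},\qquad F_s=E_{s,B}\setminus O_s.$$
The $p$ events $F_s$ are disjoint, so some $s\in\ell$ has $\mathcal P_\ell(F_s)\le1/p$. For this $s$, draw $S\sim\mathcal D_s^m$. Then:

- $A(S)(E_{s,B})\ge\eta/16$ with probability at least $1/2$, by Lemma A.7.
- $A(S)(O_s)\le\eta/32$ with probability at least $3/4$, by Markov's inequality and $\mathcal Q_s(O_s)\le p\sqrt\sigma$.
- $S$ is tame for $\ell$ with probability at least $7/8$, by (2).

The failure probabilities sum to less than $1$, so some sample satisfies all three conditions. For that sample,
$$\eta/32\le A(S)(F_s)\le K\psi_\alpha(\mathcal P_\ell(F_s))\le K\psi_\alpha(1/p).$$
This proves (3) and completes the proof of Theorem A.1. ∎

## B Proofs of Theorems 2.2 and 2.3 (TD Stability and Pure DP)

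### B.1 Littlestone Dimension Two $\Longrightarrow$ TD Stability

*Proof of Theorem 2.2.* For each $x$, at least one of the two subclasses obtained by fixing the label of $x$ has Littlestone dimension at most $1$. Renaming the labels separately at each point, we may assume that this holds for $\mathcal H_x=\{h\in\mathcal H:h(x)=1\}$. A class with two or more members has dimension at least $1$. So for all $x,x'$,
$$|\mathcal H_x\cap\mathcal H_{x'}|\le1\quad\text{or}\quad|\mathcal H_x\setminus\mathcal H_{x'}|\le1.\tag{5}$$

Call $x$ *heavy* if $|\mathcal H_x|\ge4$, and *light* otherwise. For heavy points, write $x\sim x'$ if $|\mathcal H_x\cap\mathcal H_{x'}|\ge2$. This is an equivalence relation. Indeed, if $x\sim x'\sim x''$, then by (5) each of $\mathcal H_x$ and $\mathcal H_{x''}$ misses at most one member of $\mathcal H_{x'}$. They therefore share at least two members.

Give each point at most three *keys*. The key of a heavy point is its equivalence class. The keys of a light point $x$ are the members of $\mathcal H_x$. Define a prior $\mathcal U$ as follows. Choose $k\ge1$ with probability $\frac1{k(k+1)}$, mark each key independently with probability $\frac1{3k+1}$, and label a point $1$ exactly when it has a marked key.

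Suppose a sample $S$ of size $m$ is consistent with two distinct concepts $h_1,h_2$. For positive points $x,x'$ we have $h_1,h_2\in\mathcal H_x\cap\mathcal H_{x'}$, so all heavy positive points are equivalent. For positive $x$ and negative $x'$ we have $h_1,h_2\in\mathcal H_x\setminus\mathcal H_{x'}$, so by (5) no negative point lies in that equivalence class. Finally, $h_1$ is a key of every light positive point and of no negative point.

Consistency with $S$ is therefore guaranteed if at most two specified keys are marked and at most $3m$ other specified keys are unmarked. Considering only $k=m$ gives
$$\mathcal U(\mathrm{cons}(S))\ge\frac1{e\,m(m+1)(3m+1)^2}.$$

Let $A$ output the consistent concept if it is unique, and sample from $\mathcal U|S$ otherwise. With $\mathcal P_h=\frac12(\mathcal U+\delta_h)$, we get $\mathsf R_\infty(A(S)\|\mathcal P_h)=O(\log m)$ for every $S$ consistent with $h$.

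For the last assertion, let $\mathcal L$ be the class of all lines in the disjoint union of the planes $\mathbb F_p^2$. Two positive points determine the concept, so $\mathsf{LD}(\mathcal L)\le2$. By Theorem 3.2(f), $\mathcal L$ is not pure DP learnable. ∎

### B.2 TD Stability with Two Features $\iff$ Pure DP

Write $\mu(g)$ for $\mathbb E_{x\sim\mu}g(x)$.

**Lemma B.1.** *Suppose $\mathcal H$ is not pure DP learnable, and let $\rho>0$. There is a random triple $(h,\mu_0,\mu_1)$, taking finitely many values, with $h\in\mathcal H$ and $\mu_y$ supported on $h^{-1}(y)$, such that*
$$\mathbb E\,|\mu_1(g)-\mu_0(g)|\le\rho\quad\text{for every }g:\mathcal X\to[0,1].$$

*Proof.* Let $T$ be the random sample of size $k$ from Theorem 3.2(b), with $k$ large. Fix a Boolean $g$ and put $\gamma=k^{-1/3}$. Flip each value of $g$ independently with probability $\frac12-\gamma$. If $\mathsf L_T(g)\le\frac12-\gamma$, the resulting hypothesis is consistent with $T$ with probability at least
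$$(\tfrac12+\gamma)^{(1/2+\gamma)k}(\tfrac12-\gamma)^{(1/2-\gamma)k}\ge2^{-k}e^{2\gamma^2k}.$$
Here repeated points in $T$ only increase the probability, and the last step is Pinsker's inequality. Hence $\Pr[\mathsf L_T(g)\le\frac12-\gamma]\le2e^{-2\gamma^2k}$. The same holds for $1-g$, so
$$\delta_k:=\sup_g\mathbb E\,|\mathsf L_T(g)-\tfrac12|\longrightarrow0\quad\text{as }k\to\infty.$$

Both labels occur in $T$ with probability at least $1-2^{2-k}\ge\frac12$. Condition on this event. Let $h$ be a concept consistent with $T$, and let $\mu_y$ be the empirical distribution of the points labeled $y$.

The fraction of positive examples is $\mathsf L_T(\mathbf 0)$. So $\mathsf L_T(g)$ differs from $\frac12(1-\mu_1(g)+\mu_0(g))$ by at most $|\mathsf L_T(\mathbf 0)-\frac12|$, which gives
$$|\mu_1(g)-\mu_0(g)|\le2|\mathsf L_T(g)-\tfrac12|+2|\mathsf L_T(\mathbf 0)-\tfrac12|.$$
The conditional expectation of the right side is at most $8\delta_k$, which is at most $\rho$ for large $k$. A $[0,1]$-valued function is an average of Boolean functions, so the general case follows by convexity. ∎

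*Proof of Theorem 2.3.* Suppose $\mathcal H$ is pure DP learnable. Draw $g$ from $\sum_m\mathcal P_m/(m(m+1))$, with $\mathcal P_m$ as in Theorem 3.2(b), and apply it to a uniformly chosen feature. The resulting prior $\mathcal P$ satisfies $\mathcal P(\mathrm{cons}(S))\ge1/\mathrm{poly}(m)$ for every $\mathcal H^{(2)}$-realizable $S$ of size $m$. So $S\mapsto\mathcal P|S$ is logarithmically DI $\mathsf R_\infty$-stable, and $\mathcal H^{(2)}\in\mathsf{TD}_\alpha$ for all $\alpha$.

Conversely, suppose that $\mathcal H$ is not pure DP learnable. By monotonicity it suffices to rule out a TD $\mathsf{KL}$-stable PAC learner $A$ for $\mathcal H^{(2)}$. Assume that one exists. Fix $m$ with $\varepsilon(m)\le1/64$ and $\beta(m)\le1/8$. Put $K=e^{f(m)}$ and $M=e^{8K}$, and choose $\rho<1/(64M^2)$.

Let $Z=(h,\mu_0,\mu_1)$ and $Z'=(h',\mu_0',\mu_1')$ be independent triples from Lemma B.1. Define $\mathcal D_{Z,Z'}$ by drawing a uniform label $y$ and then an instance from $\mu_y\times\mu_y'$. Both $h(x_1)$ and $h'(x_2)$ are targets for this population. Denote their priors by $\mathcal P_Z$ and $\mathcal P'_{Z'}$. Let $G_{Z,Z'}$ be the set of hypotheses with loss at most $1/4$ on $\mathcal D_{Z,Z'}$.

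For a fixed $g:\mathcal X^2\to\{0,1\}$, put $g_{ab}=(\mu_a\times\mu_b')(g)$. Then
$$1-2\mathsf L_{\mathcal D_{Z,Z'}}(g)=(g_{11}-g_{01})+(g_{01}-g_{00}).$$
Apply Lemma B.1 to the first term with $Z'$ fixed, and to the second with $Z$ fixed. Each term has expected absolute value at most $\rho$, so
$$\Pr_{Z,Z'}[g\in G_{Z,Z'}]\le4\rho.\tag{6}$$

As in (2), each pair $(Z,Z')$ has a sample $S$ such that $\mathcal Q=A(S)$ gives $G_{Z,Z'}$ mass at least $1/2$, and has $\mathsf{KL}$ divergence at most $f(m)$ from both priors. Only finitely many measures are involved, so they have a common dominating measure. Let $a,\pi_Z,\pi'_{Z'}$ be the densities of $\mathcal Q,\mathcal P_Z,\mathcal P'_{Z'}$.

The event $\{a>M\pi_Z\}$ has $\mathcal P_Z$-probability at most $1/M$. By Lemma 3.1, its $\mathcal Q$-probability is at most $K/\log M=1/8$. The same holds for $\{a>M\pi'_{Z'}\}$. Outside these two events $a\le M\sqrt{\pi_Z\pi'_{Z'}}$, and so
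$$\frac14\le M\int\mathbf 1_{G_{Z,Z'}}\sqrt{\pi_Z\,\pi'_{Z'}}.$$
Take the expectation over $Z,Z'$ and apply Cauchy–Schwarz at each hypothesis. By (6) and the independence of $Z$ and $Z'$,
$$\frac14\le M\sqrt{4\rho}\int\sqrt{\mathbb E\pi_Z\cdot\mathbb E\pi'_{Z'}}\le2M\sqrt\rho<\frac14.$$
This is a contradiction.

Finally, let $\mathcal L$ be the class from Section B.1. Then $\mathcal L^{(2)}\notin\mathsf{TD}_1$. It is the union of two classes of Littlestone dimension at most $2$, and both are in $\mathsf{TD}_\infty$ by Theorem 2.2. ∎

## C Proof of Theorem 2.4 (MD Equivalences)

We have $\mathsf{MD}_\infty\subseteq\mathsf{MD}_\alpha\subseteq\mathsf{DD}_\alpha\subseteq\mathsf{DD}_1$. By Theorem 3.2(c), it remains to show that $\mathsf{LD}(\mathcal H)<\infty$ implies $\mathcal H\in\mathsf{MD}_\infty$.

### C.1 Finite Littlestone Dimension $\Longrightarrow$ DD $\mathsf R_\infty$-Stability

For each $i\ge1$, apply Theorem 3.2(d) with $\varepsilon=1/i$ and $\delta=1/(3ri)$. This gives a rule $A_i$, a sample size $k_i$, and a list for each population. Extra examples can be ignored, so we may assume $k_1<k_2<\cdots$.

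By Markov's inequality, with probability at least $1-1/i$ the posterior $A_i(S)$ has mass at most $1/(3r)$ outside the list. In that case some member of the list has mass at least $2/(3r)$, so every heaviest atom of $A_i(S)$ is in the list.

For $m\ge k_1$, let $i=i(m)$ be the largest index with $k_i\le m$. Then $i(m)\le m$ and $i(m)\to\infty$. Let $A$ apply $A_i$ to the first $k_i$ examples and deterministically output a heaviest atom, or the zero function if there is no atom. Its expected loss is at most $2/i(m)$. For $m<k_1$, define $A$ arbitrarily and set $\beta(m)=1$.

Let $\mathcal P_{\mu,h}$ be the mixture, with weights $\frac1{i(i+1)}$, of the uniform distributions on the lists of the population $(\mu,h)$. With probability at least $1-1/i(m)$,
$$\mathsf R_\infty(A(S)\|\mathcal P_{\mu,h})\le\log\big(rm(m+1)\big).\tag{7}$$

### C.2 Removing the Dependence on the Target

The VC dimension of $\mathcal H$ is at most $\mathsf{LD}(\mathcal H)$. By Theorem 3.2(e), for each $\mu$ and $m$ there is a $1/m^2$-cover $\mathcal C_m\subseteq\mathcal H$ in $L_1(\mu)$, whose size is bounded by a polynomial in $m$ that does not depend on $\mu$. Define
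$$\mathcal P_\mu=\sum_{m\ge1}\frac1{m(m+1)\,|\mathcal C_m|}\sum_{h'\in\mathcal C_m}\mathcal P_{\mu,h'}.$$

Given $h$ and $m\ge k_1$, choose $h'\in\mathcal C_m$ within distance $1/m^2$ of $h$. With probability at least $1-1/m$, the two concepts agree on $m$ points drawn from $\mu$. Apply (7) to the population $(\mu,h')$. With probability at least $1-1/i(m)-1/m$ over $S\sim(\mu,h)^m$,
$$\mathsf R_\infty(A(S)\|\mathcal P_\mu)\le\log\big(r\,m^2(m+1)^2\,|\mathcal C_m|\big)=O(\log m).$$
Hence $\mathcal H\in\mathsf{MD}_\infty$. ∎
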